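\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,times}
\usepackage[letterpaper,hmargin=0.95in,vmargin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}

\begin{document}

\title{Tight Bounds on Budget Allocation for Maximizing Influence Spread\\ when Incentives Both Seed and Boost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An incentive in a viral marketing campaign has two effects. It may \emph{seed} its recipient, who then adopts the product outright, and it may \emph{boost} her, so that she is more receptive or more persuasive when the cascade reaches her. Budget allocation is well understood when there is no boosting, and when every paid individual is certain to be seeded. Otherwise, incentives reinforce one another along paths, the influence function need not be submodular, and the known guarantees are data-dependent or decay exponentially with the budget.

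We determine the approximability of this problem in terms of one local parameter, the \emph{seeding ratio} $\rho\in[0,1]$. If an incentive seeds with probability $q$ and multiplies transmission probabilities by $r>1$, then $\rho=\min\{1,q/(1-1/r)\}$. In general, $\rho$ is the worst such value over all individuals and payment levels. We consider live-edge models whose responses to incentives are independent given an arbitrary random scenario. They include the Budgeted Triggering model and budgeted versions of the Independent Cascade and Linear Threshold models.

For all fixed $\rho,\varepsilon>0$, we give a randomized $(1-e^{-\rho}-\varepsilon)$-approximation for arbitrary networks and arbitrary nondecreasing response curves. Given a value oracle, its running time is polynomial in the number of individuals and the budget. We also prove that a $(1-e^{-\rho}+\varepsilon)$-approximation is NP-hard for every $\rho\in(0,1]$, already for Independent Cascades with a single payment level.
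\end{abstract}

\section{Introduction}
Viral marketing seeks to turn a limited number of incentives into a large word-of-mouth cascade. Its algorithmic study began with Domingos and Richardson~\cite{DR01} and with Kempe, Kleinberg and Tardos~\cite{KKT03}. The latter showed that, in the standard propagation models, the expected spread is a submodular function of the seed set, and can therefore be maximized to within a factor of $1-1/e$.

A marketer, however, decides how much to offer each individual, and a larger offer buys a larger effort. Avigdor-Elgrabli, Blocq, Gamzu and Orda~\cite{ABGO15} brought this consideration into network cascades through their \emph{Budgeted Triggering} model, in which the set of friends that an individual can influence grows with her payment. They proved that the influence is submodular over the integer lattice, so the factor $1-1/e$ is still attainable. Their proof separates the process into a first stage that depends on the budgets and a second stage that does not. This separation rests on the assumption that everyone who receives a positive budget adopts the product immediately.

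To see what the assumption leaves out, consider a retailer who mails vouchers that include a reward for referrals. Some recipients buy at once. Others put the voucher aside and use it only after a friend recommends the product, at which point the reward makes them active promoters. A voucher of this kind is worth more when other vouchers are placed upstream of it. Budgets now act at every step of the cascade, their effects multiply along paths, and submodularity fails.

The question is whether good allocations can still be found. Existing results are not encouraging. For a model in which a discount both seeds a user and makes her more susceptible, the guarantee of Kuhnle, Smith, Crawford and Thai~\cite{KSCT18} decays exponentially with the budget and the maximum degree. In threshold models, even a slight violation of submodularity can rule out every constant approximation~\cite{ST17}. We show that the complementarity created by incentives is much more benign, and we determine how much it costs.

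\subsection{Our results}
We let a payment raise three quantities: the probability that its recipient adopts outright, the probabilities on her outgoing edges, and the probabilities on her incoming edges. The response curves may differ between nodes and between edges, and need not be concave. The responses are independent given a random scenario, which may encode, for example, arbitrary triggering vectors.

Suppose that a payment seeds a node that would not otherwise be a seed with probability $q$. Suppose also that it multiplies the probability of passing through the node, from an incoming edge to an outgoing one, by at most $r$. Then up to a $1-1/r$ fraction of the influence passing through the node is due to the payment. The \emph{seeding ratio} $\rho$ is the smallest value of $q/(1-1/r)$ over all nodes and payment levels, capped at $1$. It is read off the individual response curves, and does not depend on the size of the network or on its degrees.

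\smallskip\noindent{\bf A local-to-global inequality.}
We prove that the joint gain of any collection of payments is at most $1/\rho$ times the sum of their separate gains, each measured against leaving its recipient unpaid (Theorem~\ref{th:key}). The main step shows that the influence is submodular whenever a raise reduces the probability of not adopting by at least the factor by which it amplifies transmission. This contains the submodularity theorem of~\cite{ABGO15}, and needs no separation into stages.

\smallskip\noindent{\bf An approximation algorithm.}
For fixed $\rho,\varepsilon>0$, we obtain a randomized $(1-e^{-\rho}-\varepsilon)$-approximation (Theorem~\ref{th:alg}). As in~\cite{ABGO15}, the algorithm uses a value oracle and is polynomial in the number of nodes and in the budget. For instance, if every offer seeds with probability at least $1/2$ and at most doubles transmission, the ratio is $1-1/e-\varepsilon$. If every offer seeds with probability at least $q$, the ratio is at least $1-e^{-q}-\varepsilon$ however strong the boosting is.

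\smallskip\noindent{\bf A matching hardness result.}
For every $\rho\in(0,1]$, it is NP-hard to improve on $1-e^{-\rho}$ by a constant (Theorem~\ref{th:hard}). We prove this for every rational pair $(q,r)$ with $0<q\le 1-1/r$, on instances that differ from Budgeted Triggering only in that a paid node adopts with probability $q$. For $r=\infty$, which already gives all values of $\rho$, we prove it for Independent Cascades as well. We do not settle whether Independent Cascades with a fixed finite $r$ admit a better ratio.

\subsection{Related work}
Alon, Gamzu and Tennenholtz~\cite{AGT12} studied budget allocation without propagation, and Soma et al.~\cite{SKIK14} extended their algorithm to submodular functions over the integer lattice. Incentives that only raise the probability of being a seed, or lower an activation threshold, were studied in~\cite{KKT03,DHM14,YMPH16,CWY18}. The guarantees in this line of work rely on submodularity, as do those based on the local-to-global theorem of Mossel and Roch~\cite{MR07}.

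Lin, Chen and Lui~\cite{LCL17} introduced the problem of boosting nodes when the seeds are given. They proved that it is NP-hard and not submodular, and gave data-dependent guarantees for general graphs. Their incentives never seed, so their problem has $\rho=0$ and our algorithm gives no guarantee for it. A related problem that couples two kinds of targets is hard to approximate within any constant~\cite{CLLR15}. The closest work to ours is that of Kuhnle et al.~\cite{KSCT18}, whose model is the case of ours with Independent Cascades and boosts on incoming edges only. Their approximation ratios are expressed through submodularity ratios, which they bound from below, for concave curves, by $c_e^{-B\Delta}c_n^{-B}$. Here $B$ is the budget, $\Delta$ is the maximum in-degree, and $c_e,c_n$ are the largest factors by which one unit of budget raises an edge probability and an adoption probability. Our bound depends on neither $B$ nor $\Delta$, and our hardness result applies to their model.

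The submodularity ratio $\gamma$ of a set function and the greedy guarantee $1-e^{-\gamma}$ are due to Das and Kempe~\cite{DK11}. Harshaw et al.~\cite{HFWK19} showed that this guarantee is optimal for general functions given by an oracle, which does not imply hardness for influence functions.

We use several known techniques. Raising a parameter of a cascade until it becomes submodular is the idea behind the data-dependent sandwich approximation of Lu, Chen and Lakshmanan~\cite{LCL15}. Our algorithm follows the continuous greedy method~\cite{CCPV11}, with enumeration and randomized rounding in the spirit of~\cite{KST13}. Our reduction uses Feige's partition gadget~\cite{Feige98} and a variant of the multilayered Label Cover of Dinur et al.~\cite{DGKR05}.

\section{Preliminaries}
We are given a directed graph $G=(V,E)$ with $n$ nodes and no loops, a budget $B\in\mathbb{N}_+$, and capacities $c_v\le B$. An \emph{allocation} is an integer vector $b$ with $0\le b_v\le c_v$. It is \emph{feasible} if $|b|=\sum_v b_v\le B$. We write $a\vee b$ and $a\wedge b$ for the coordinate-wise maximum and minimum, and $\chi_u$ for the unit vector of $u$. A function $f$ is \emph{submodular over the integer lattice} if $f(a)+f(b)\ge f(a\vee b)+f(a\wedge b)$ for all $a,b$.

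The cascade begins by drawing a \emph{scenario} from an arbitrary distribution that does not depend on $b$. The scenario specifies nondecreasing curves with values in $[0,1]$: an adoption curve $q_v$ for every node $v$, and an effort curve $p_e$ and a susceptibility curve $s_e$ for every edge $e$. Every node $v$ then tosses
\begin{itemize}\itemsep0em
\item an \emph{adoption coin}, which succeeds with probability $q_v(b_v)$;
\item a \emph{sending coin} for each outgoing edge $e$, which succeeds with probability $p_e(b_v)$;
\item a \emph{receiving coin} for each incoming edge $e$, which succeeds with probability $s_e(b_v)$.
\end{itemize}
Given the scenario, all coins are independent. A node is a \emph{seed} if its adoption coin succeeds, and an edge is \emph{live} if both of its coins succeed. A node is \emph{influenced} if it is reachable from a seed along live edges. Let $f(b)$ be the expected number of influenced nodes. This function is monotone, and we assume a value oracle for it.

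Our objective is the \emph{gain} $g(b)=f(b)-f(0)$, and $\opt$ denotes its maximum over feasible allocations. An approximation for $g$ is also one for $f$, and in our hard instances the two functions coincide.

With a single scenario, the process is an Independent Cascade. A Triggering model~\cite{KKT03}, such as Linear Threshold, is obtained by letting the scenario draw the triggering sets and set $p_{(u,v)}\equiv0$ when $u$ is not in the set of $v$. For Budgeted Triggering~\cite{ABGO15}, the scenario draws the triggering vectors $t^v$, and
\[
p_{(u,v)}(k)=\mathbf{1}[k\ge t^v_u],\qquad s_e\equiv1,\qquad q_v(k)=\mathbf{1}[k\ge1].
\]

Fix a scenario, a node $v$ and levels $k\le k'$. Let $\theta_v^+(k,k')$ be the minimum of $p_e(k)/p_e(k')$ over the outgoing edges of $v$ with $p_e(k')>0$. Let $\theta_v^-(k,k')$ be the minimum of $s_e(k)/s_e(k')$ over its incoming edges with $s_e(k')>0$. An empty minimum equals $1$. Finally, let $\theta_v=\theta_v^+\theta_v^-$. The factor $r$ of the introduction is $1/\theta_v(0,k)$.

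\begin{definition}
The \emph{seeding ratio} of an instance is the largest $\rho\in[0,1]$ such that, in every scenario, every node $v$ and level $k\le c_v$ satisfy
\begin{equation}\label{eq:rho}
q_v(k)-q_v(0)\ \ge\ \rho\,\big(1-q_v(0)\big)\big(1-\theta_v(0,k)\big).
\end{equation}
\end{definition}

Budgeted Triggering has seeding ratio $1$. If its adoption curves are replaced by curves with $q_v(0)=0$ and $q_v(1)\ge q$, the seeding ratio is at least $q$, whatever the distribution of the triggering vectors.

\section{A Local-to-Global Inequality}
In this section, we show that the seeding ratio bounds the complementarity among any number of payments in any network. Let $a[u\leftarrow k]$ be the allocation $a$ with coordinate $u$ replaced by $k$, and define
\[
\Delta_u^k(a)=f(a[u\leftarrow k])-f(a[u\leftarrow 0]).
\]
This quantity is nonnegative and does not depend on $a_u$.

\begin{theorem}\label{th:key}
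If the seeding ratio is at least $\rho>0$, then all allocations $a,b$ satisfy
\[
\rho\,\big(f(a\vee b)-f(a)\big)\ \le\sum_{u:\,b_u>a_u}\Delta_u^{b_u}(a).
\]
\end{theorem}

We first identify a condition under which the influence is submodular. We then raise adoption probabilities until the condition holds, and bound the effect of doing so at each node separately.

Both steps consider the probability that a fixed node $z$ is influenced. We attach to $z$ a new \emph{sink} $o$, which is never a seed, by an edge $(z,o)$ whose coins always succeed. Thus $z$ is influenced exactly when $o$ is. We also use the following fact. If $\lambda p_i'\le p_i\le p_i'\le1$ for all $i$, where $\lambda\in[0,1]$, then
\begin{equation}\label{eq:scale}
1-\prod_i(1-p_i)=\sum_i p_i\prod_{j<i}(1-p_j)\ \ge\ \lambda\Big(1-\prod_i(1-p'_i)\Big).
\end{equation}

\subsection{When seeding outweighs boosting}

\begin{lemma}\label{lem:sub}
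Suppose that all coins are independent, and that every node $u$ has a low state and a high state, which determine the probabilities of its coins. Suppose that no probability is smaller in the high state, and that there are $\lambda_u^+,\lambda_u^-\in[0,1]$ such that
\[
p_e^{\lo}\ge\lambda_u^+p_e^{\hi},\qquad s_{e'}^{\lo}\ge\lambda_u^-s_{e'}^{\hi},\qquad 1-q_u^{\hi}\le\lambda_u^+\lambda_u^-(1-q_u^{\lo})
\]
for all outgoing edges $e$ and incoming edges $e'$ of $u$. Then the probability that $z$ is influenced is a submodular function of the set of high nodes.
\end{lemma}

\begin{proof}
Fix distinct nodes $u,v\in V$ and the outcomes of the coins of all other nodes. Let $Q$ be the conditional probability that $o$ is not influenced. It suffices to show that $Q$ is supermodular in the states of $u$ and $v$. That is, the decrease in $Q$ caused by raising $u$ should be no larger when $v$ is high than when $v$ is low. Note that this condition is symmetric in $u$ and $v$.

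In the live graph without $u$ and $v$, let $X$ be the set of nodes reachable from a seed, and let $A$ be the set of nodes that reach $o$. Both sets are now fixed. If they intersect then $Q=0$, so assume that they do not. Let $S_u$ be the event that $u$ is a seed or has a live edge from $X$, and let $H_u$ be the event that $u$ has a live edge into $A$. Put
\[
\alpha_u=\Pr[H_u]\cdot\Pr[\neg S_u],\qquad \beta_u=\Pr[\neg H_u],
\]
and use the same notation for $v$. The four events depend on disjoint sets of coins. By~\eqref{eq:scale}, we have $\lambda_u^+\Pr^{\hi}[H_u]\le\Pr^{\lo}[H_u]$. Moreover, $\Pr[\neg S_u]$ is $1-q_u$ times a factor that does not increase when $u$ is raised. Hence
\begin{equation}\label{eq:alpha}
\alpha_u^{\hi}\le\lambda_u^-\alpha_u^{\lo}.
\end{equation}

We next describe the edges through which $v$ can influence $u$. If $S_v$ fails, let $Y_v=\emptyset$. Otherwise, let $Y_v$ consist of the edges $(x,u)$ with a successful sending coin such that $x\notin X$ and $x$ is reachable from $v$ by a live path avoiding $A\cup\{u\}$. We allow $x=v$. The set $Y_v$ is an increasing function of the coins of $v$, and is independent of $H_v$. For a set $Y$ of incoming edges of $u$, let
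\[
K_u(Y)=\alpha_u\prod_{e\in Y}(1-s_e).
\]
Define $Y_u$ and $K_v$ symmetrically.

If neither $H_u$ nor $H_v$ holds, then $o$ is not influenced. If both hold, then $o$ is influenced exactly when $S_u$ or $S_v$ holds. If only $H_u$ holds, then $o$ is influenced exactly when $u$ is, that is, when $S_u$ holds or the receiving coin of some edge in $Y_v$ succeeds. These receiving coins play no part in $S_u$. The remaining case is symmetric, so
\[
Q=\beta_u\beta_v+\alpha_u\alpha_v+\beta_v\,\E[K_u(Y_v)]+\beta_u\,\E[K_v(Y_u)].
\]

Each of the first two terms is a product of two nonnegative nonincreasing functions, one for each node, and is therefore supermodular. For the third term, let $d(Y)=K_u^{\lo}(Y)-K_u^{\hi}(Y)$. By~\eqref{eq:alpha}, $d(Y)\ge0$. In addition, for $e\notin Y$,
\[
d(Y)-d(Y\cup\{e\})=\alpha_u^{\lo}s_e^{\lo}\prod_{e'\in Y}(1-s_{e'}^{\lo})-\alpha_u^{\hi}s_e^{\hi}\prod_{e'\in Y}(1-s_{e'}^{\hi})\ \ge\ 0,
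\]
because $\alpha_u^{\hi}s_e^{\hi}\le\alpha_u^{\lo}\lambda_u^-s_e^{\hi}\le\alpha_u^{\lo}s_e^{\lo}$. Raising $u$ decreases the third term by $\beta_v\,\E[d(Y_v)]$. When $v$ is raised, $\beta_v$ does not increase and $Y_v$ grows stochastically. Since $d$ is nonnegative and nonincreasing, this decrease cannot grow. Thus the third term is supermodular, and by symmetry so is the fourth.
\end{proof}

\begin{corollary}\label{cor:lattice}
Suppose that $1-q_v(k+1)\le\theta_v(k,k+1)(1-q_v(k))$ in every scenario, for all $v$ and $k<c_v$. Then $f$ is submodular over the integer lattice.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:sub} to consecutive levels of two distinct nodes $u,v$, giving every other node two identical states and $\lambda^+=\lambda^-=1$. Summing over $z$ and averaging over scenarios gives $f(b+\chi_u)+f(b+\chi_v)\ge f(b)+f(b+\chi_u+\chi_v)$. The lattice inequality is a telescoping sum of such inequalities.
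\end{proof}

In Budgeted Triggering, $q_v(k+1)=1$, so the condition holds trivially. Some condition of this kind is necessary. Take a node $v$ with curves $q,p,s$, with one in-neighbor that is a seed exactly when it is paid, and with $m$ out-neighbors that are never seeds. Let all other edge coins always succeed. The gain from paying the in-neighbor is $1+(1-q(b_v))s(b_v)(1+mp(b_v))$. If $(1-q)sp$ increases at some level, then for large $m$ this gain increases too, and $f$ is not submodular.

\subsection{The general case}

\begin{proof}[Proof of Theorem~\ref{th:key}]
By linearity, we may fix the scenario and let $f$ denote the probability that a fixed node $z$ is influenced. Let $U=\{u:b_u>a_u\}$. For $u\in U$, let the low state be level $a_u$. Let the high state be level $b_u$, except that the adoption probability is raised to $\hat q_u$, where
\[
1-\hat q_u=\min\big\{1-q_u(b_u),\ \theta_u(a_u,b_u)(1-q_u(a_u))\big\}.
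\]
All other nodes stay at their levels in $a$. Let $\hat f(S)$ be the probability that $z$ is influenced when $S\subseteq U$ is the set of high nodes. Lemma~\ref{lem:sub} applies with $\lambda_u^\pm=\theta_u^\pm(a_u,b_u)$. Since $\hat f(\emptyset)=f(a)$ and $\hat f(U)\ge f(a\vee b)$, it gives
\[
f(a\vee b)-f(a)\le\sum_{u\in U}\big(\hat f(\{u\})-f(a)\big).
\]
It remains to prove that $\hat f(\{u\})-f(a)\le\Delta_u^{b_u}(a)/\rho$ for every $u\in U$.

If $\hat q_u=q_u(b_u)$, this follows from monotonicity. Otherwise, fix the coins of all nodes other than $u$, tossed according to $a$. If $o$ is influenced without $u$, both sides vanish. If not, the probability that $o$ is influenced is $h(1-\bar qN)$. Here $\bar q$ is the probability that $u$ is not a seed, $N$ is the probability that $u$ has no live edge from a node influenced without $u$, and $h$ is the probability that $u$ has a live edge to a node that reaches $o$ without $u$.

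We use the subscripts $0,a,b$ for the values of these quantities at levels $0,a_u,b_u$, and write $\lambda=\theta_u(a_u,b_u)$. Then $1-\hat q_u=\lambda\bar q_a$ and $N_a\ge N_b$, and $h_a\ge\lambda h_b$ by~\eqref{eq:scale}. Consider the decomposition
\[
h(1-\bar qN)=h(1-\bar q_0N)+hN(\bar q_0-\bar q).
\]
Its first summand is nondecreasing in the level. Let $Z\ge0$ be the increase of that summand from level $0$ to level $b_u$. The conditional value of $\Delta_u^{b_u}(a)$ is then
\[
Z+h_bN_b(\bar q_0-\bar q_b).
\]
The conditional value of $\hat f(\{u\})-f(a)$ is at most
\begin{align*}
Z+h_bN_b(\bar q_0-\lambda\bar q_a)-h_aN_a(\bar q_0-\bar q_a)
&\le Z+h_bN_b\big(\bar q_0-\lambda\bar q_a-\lambda(\bar q_0-\bar q_a)\big)\\
&=Z+h_bN_b\,\bar q_0(1-\lambda).
\end{align*}
Since $\lambda\ge\theta_u(0,b_u)$, inequality~\eqref{eq:rho} gives $\bar q_0(1-\lambda)\le(\bar q_0-\bar q_b)/\rho$. As $Z\le Z/\rho$, the claim follows.
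\end{proof}

\section{An Approximation Algorithm}
When all capacities are $1$, Theorem~\ref{th:key} says that $f$ has submodularity ratio at least $\rho$. The argument of Das and Kempe~\cite{DK11} then applies: each step of the greedy algorithm closes at least a $\rho/B$ fraction of the gap to the optimum, so greedy is a $(1-e^{-\rho})$-approximation.

General capacities raise two difficulties. First, $\Delta_u^k(a)$ may exceed the gain from raising a node that is already paid. We therefore build a random allocation in which every node is raised at most once, from level $0$. Second, this allocation respects the budget only in expectation, and must be repaired without the help of submodularity.

\begin{theorem}\label{th:alg}
Fix $\rho\in(0,1]$ and $\varepsilon>0$. There is a randomized algorithm that, on every instance with seeding ratio at least $\rho$, returns a feasible allocation $b$ with $\E[g(b)]\ge(1-e^{-\rho}-\varepsilon)\opt$. Its running time and number of oracle queries are polynomial in $n$ and $B$.
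\end{theorem}

We prove the bound with $5\varepsilon$ in place of $\varepsilon$, assuming $\varepsilon\le1/2$. Let
\[
K=1+\big\lceil(2/(\rho\varepsilon))^{2/\rho}\big\rceil,\qquad T=\big\lceil n^3/(\rho\varepsilon)\big\rceil .
\]
The algorithm returns the best member of a list of candidates. The list includes all feasible allocations with at most $K$ positive entries. It also includes one more candidate for every feasible allocation $y$ with exactly $K$ positive entries.

Given such a $y$, let $m$ be its smallest positive entry, and let $B'=B-|y|$. Call a node $u$ \emph{free} if $y_u=0$. A \emph{direction} is an allocation $z$ that is supported on free nodes, has entries at most $m$, and satisfies $|z|\le B'$. Directions $z^1,\dots,z^t$ define a random allocation $x^t$ as follows. Each free node $u$ independently draws a uniform round $r_u\in[T]$. It receives $z_u^{r_u}$ if $r_u\le t$, and $0$ otherwise. Every other node receives $y_u$. In particular, $x^0=y$. The candidate is computed in two steps.

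\begin{enumerate}
\item \emph{Growing.} For $t=1,\dots,T$, estimate $\omega^t_u(k)=\E[\Delta_u^k(x^{t-1})]$ by sampling, for all free nodes $u$ and levels $k$. Let $z^t$ be a direction that maximizes the estimate of $\sum_u\omega_u^t(z_u)$. It is found by the usual knapsack dynamic program.
\item \emph{Trimming.} Draw a fresh sample $x$ of $x^T$. Give each node in its support the weight $w_u=\min\{x_u,m\}$, and let $W=Km+B'$. Starting from the zero allocation, repeatedly raise a node $u$ from $0$ to $x_u$, choosing the node with the largest gain per unit of weight. Stop when no node is left, or just before the total weight of the raised nodes would exceed $W$.
\end{enumerate}

The support of $x$ has total weight $Km+|x|-|y|=W+|x|-B$. The omitted nodes therefore have weight at least $|x|-B$. Since $x_u\ge w_u$, the candidate is feasible. There are at most $(nB+1)^K$ choices of $y$.

\subsection{Analysis}
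Let $b^*$ be an optimal allocation. If it has at most $K$ positive entries, it is a candidate. Otherwise, we consider the iteration in which $y$ consists of the $K$ largest entries of $b^*$, so that $b^*-y$ is a direction.

\begin{lemma}\label{lem:grow}
Polynomially many samples suffice to ensure that, with probability at least $1-\varepsilon$, the chosen directions satisfy $\E[g(x^T)]\ge(1-e^{-\rho}-3\varepsilon)\opt$.
\end{lemma}

\begin{proof}
Every allocation to a single node is feasible. Theorem~\ref{th:key} with $a=0$ thus gives $g(b)\le n\,\opt/\rho$ for every allocation $b$, and so $0\le\Delta_u^k\le n\,\opt/\rho$. By Hoeffding's inequality, $O(n^4(\rho\varepsilon)^{-2}\log(nBT/\varepsilon))$ samples per estimate make all estimates accurate to within $\varepsilon\opt/n$ with probability at least $1-\varepsilon$. Assume that this happens, and let $G_t=\E[g(x^t)]$.

Apply Theorem~\ref{th:key} to $x^{t-1}$ and $b^*$, and take expectations. Only free nodes appear in the sum, and all $\Delta_u^k$ are nonnegative. Hence $\sum_{u\text{ free}}\omega_u^t(b_u^*)\ge\rho(\opt-G_{t-1})$. By the choice of $z^t$,
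\[
\sum_{u\text{ free}}\omega_u^t(z_u^t)\ge\rho(\opt-G_{t-1})-2\varepsilon\opt .
\]

Now pass from $x^{t-1}$ to $x^t$ one coordinate at a time, using the same rounds $r_u$. Node $u$ changes only if $r_u=t$, in which case it moves from $0$ to $z_u^t$. This event has probability $1/T$ and is independent of the other coordinates. Those coordinates agree with $x^{t-1}$ except with probability at most $n/T$. Therefore,
\[
G_t-G_{t-1}\ge\frac1T\sum_{u\text{ free}}\Big(\omega_u^t(z_u^t)-\frac nT\cdot\frac{n\,\opt}{\rho}\Big)\ge\frac{\rho(\opt-G_{t-1})-3\varepsilon\opt}{T}.
\]
Since $G_0\ge0$, induction gives $\opt-G_T\le(1-\rho/T)^T\opt+3\varepsilon\opt$.
\end{proof}

\begin{lemma}\label{lem:trim}
For any directions $z^1,\dots,z^T$, the result $x'$ of trimming satisfies $\E[g(x)-g(x')]\le\varepsilon\opt$.
\end{lemma}

\begin{proof}
Let $\Gamma=\max\{0,|x|-B\}$ and $\xi=(\Gamma+2m)/(W-m)$. We first prove that
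\begin{equation}\label{eq:loss}
g(x)-g(x')\le\frac{\opt}{\rho}\,\xi^\rho(1+\xi)^{1-\rho}.
\end{equation}
If $\Gamma=0$ then $x'=x$, so assume that $\Gamma>0$. After $i$ steps, let $R_i$ be the weight of the nodes not yet raised, and let $D_i$ be the difference between $g(x)$ and the current gain. By Theorem~\ref{th:key}, the separate gains of these nodes sum to at least $\rho D_i$. If the next node has weight $w$, it follows that
\[
D_{i+1}\le\Big(1-\frac{\rho w}{R_i}\Big)D_i\le\Big(\frac{R_{i+1}+m}{R_i+m}\Big)^{\rho}D_i .
\]
The second inequality holds because $\ln\frac{R_i+m}{R_{i+1}+m}\le\frac{w}{R_{i+1}+m}\le\frac{w}{R_i}$. Initially $R_0=W+\Gamma$, and the procedure stops with $R_i<\Gamma+m$. Thus $g(x)-g(x')\le\phi^\rho g(x)$, where
\[
\phi=\frac{\Gamma+2m}{W+\Gamma+m}=\frac{\xi}{1+\xi}.
\]
As $g(x')\le\opt$, rearranging gives $g(x)-g(x')\le\opt\cdot\phi^\rho/(1-\phi^\rho)$. Inequality~\eqref{eq:loss} now follows from $1-\phi^\rho\ge\rho(1-\phi)$.

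The free coordinates of $x$ are independent, lie in $[0,m]$, and have total expectation at most $B'$. Their sum has variance at most $mB'$, so $\E[\Gamma]\le\sqrt{mB'}$. Since $W-m=(K-1)m+B'\ge2\sqrt{(K-1)mB'}$ and $K-1\ge16$,
\[
\E[\xi]\le\frac1{2\sqrt{K-1}}+\frac2{K-1}\le\frac1{\sqrt{K-1}}.
\]
The right side of~\eqref{eq:loss} is increasing and concave in $\xi$, being a multiple of a weighted geometric mean of $\xi$ and $1+\xi$. By Jensen's inequality, its expectation is at most $(2/\rho)(K-1)^{-\rho/2}\opt\le\varepsilon\opt$.
\end{proof}

The gain is never negative, so by the two lemmas the expected gain of the candidate is at least $(1-e^{-\rho}-5\varepsilon)\opt$. This proves Theorem~\ref{th:alg}.

\section{A Matching Hardness Result}
We now show that the ratio of Theorem~\ref{th:alg} cannot be improved. All instances in this section have unit capacities and $f(0)=0$. Their influence functions can be evaluated exactly in polynomial time, so a value oracle is of no help.

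\begin{theorem}\label{th:hard}
For all $\rho\in(0,1]$ and $\varepsilon>0$, it is NP-hard to approximate $\opt$ within $1-e^{-\rho}+\varepsilon$ on instances with seeding ratio at least $\rho$. More specifically, for every rational $q\in(0,1]$, this holds
\begin{enumerate}\itemsep0em
\item[(a)] with $\rho=q/(1-\theta)$, for every rational $\theta\in[0,1-q]$, when nodes choose triggering sets independently, a paid node is a seed with probability $q$, and an edge from a member of a triggering set is live with probability $1$ if that member is paid and $\theta$ otherwise;
\item[(b)] with $\rho=q$, for Independent Cascades in which payments boost only outgoing edges, and likewise for those in which they boost only incoming edges.
\end{enumerate}
\end{theorem}

The first statement follows from either part by taking a rational $q\in[\rho,1]$ close to $\rho$, with $\theta=0$.

The construction is guided by a path $u_L\to\dots\to u_1\to z$. Paying all of $u_1,\dots,u_L$ influences $z$ with probability $1-(1-q)^L$, which tends to $1$. Paying only $u_j$ does so with probability $q\theta^{j-1}$, and these probabilities sum to at most $q/(1-\theta)$. We build a network in which a satisfying assignment lets all payments line up along such paths. When there is no good assignment, payments almost never reinforce each other, and their effects overlap as if they were random.

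\subsection{A chain of projection games}
A Label Cover instance is a biregular bipartite graph with sides $U^+$ and $U^-$, together with a map $\pi_{uv}:\Sigma^+\to\Sigma^-$ for every edge $(u,v)$. A labeling of $U^+$ by $\Sigma^+$ and of $U^-$ by $\Sigma^-$ satisfies $(u,v)$ if $\pi_{uv}$ maps the label of $u$ to the label of $v$. We use the following consequence of the PCP and parallel repetition theorems.

\begin{theorem}[\cite{ALMSS98,Raz98,Feige98}]\label{th:lc}
For every $\delta>0$ there are finite alphabets $\Sigma^+,\Sigma^-$ for which it is NP-hard to distinguish Label Cover instances in which some labeling satisfies all edges (yes-instances) from those in which every labeling satisfies at most a $\delta$ fraction of the edges (no-instances).
\end{theorem}

An allocation may pay for many labels of a few variables, so we need a form of soundness that only restricts the \emph{average} number of labels. The \emph{mass} of a function $\varphi:W\times\Sigma\to[0,1]$ is $|W|^{-1}\sum_{w,\ell}\varphi(w,\ell)$.

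\begin{lemma}\label{lem:chain}
Fix positive integers $L,R$, a rational $\eta\in(0,1)$, and $M,\tau>0$. For small enough $\delta$, an instance of Theorem~\ref{th:lc} can be transformed in polynomial time into sets of variables $W_0,\dots,W_L$, constant-size alphabets $\Sigma_0,\dots,\Sigma_L$, and multisets of links $E_1,\dots,E_L$. A link in $E_j$ is a triple $(w',w,\pi)$ with $w'\in W_j$, $w\in W_{j-1}$ and $\pi:\Sigma_j\to\Sigma_{j-1}$. The following properties hold.
\begin{enumerate}\itemsep0em
\item[(i)] $|W_j|=\eta^{j-1}|W_1|$ for $j\ge1$, and $|W_0|\ge R\sum_{j\ge1}|W_j||\Sigma_j|$.
\item[(ii)] Each endpoint of a uniform link of $E_j$ is uniform in its layer. Given $w$, no value of $w'$ has probability above $1/R$.
\item[(iii)] For a yes-instance, there is a labeling $\ell^*$ with $\pi(\ell^*(w'))=\ell^*(w)$ for every link.
\item[(iv)] For a no-instance, all functions $\varphi:W_{j-1}\times\Sigma_{j-1}\to[0,1]$ and $\psi:W_j\times\Sigma_j\to[0,1]$ of mass at most $M$ satisfy
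\[
\E_{(w',w,\pi)\in E_j}\Big[\sum_{\ell}\varphi(w,\ell)\cdot\min\Big\{1,\sum_{\ell'\in\pi^{-1}(\ell)}\psi(w',\ell')\Big\}\Big]\le\tau .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $J$ be a large constant. A variable of $W_j$ consists of an array and a serial number in $[R_j]$. The array has rows indexed by $[J]^j$ and has $L$ columns. Its entries belong to $U^+$ in columns $1,\dots,j$, and to $U^-$ in the other columns. A label assigns a symbol of the appropriate alphabet to every entry. Each layer has polynomially many arrays, so we can choose polynomially bounded integers $R_j\ge R$ for which (i) holds.

For $j\ge1$, the first coordinate of the row index divides an array into $J$ blocks. To generate a link of $E_j$, choose $w'\in W_j$ and one of its blocks uniformly. Replace each entry in column $j$ of this block by an independent uniform neighbor in $U^-$, and attach a fresh uniform serial number. The result is $w\in W_{j-1}$. The map $\pi$ restricts a label to the chosen block and applies the Label Cover maps in column $j$. The multiset $E_j$ has one link for every outcome of these choices. By biregularity, the outcomes are equally likely and $w$ is uniform. The serial number of $w'$ is independent of $w$, so (ii) holds. Applying a satisfying labeling to every entry gives (iii).

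For (iv), we make two observations. First, in a no-instance every labeling of $W_j$ and $W_{j-1}$ satisfies at most a $\delta$ fraction of $E_j$. Indeed, condition on all choices except one entry $u$ in column $j$ of the chosen block and its replacement $v$. Then $(u,v)$ is a uniform edge, $w'$ is determined by $u$, and $w$ is determined by $v$. The symbols in this entry form a labeling of $U^+$ and $U^-$, and the link is satisfied only if $(u,v)$ is.

Second, all real functions $F$ on $W_{j-1}$ and $H$ on $W_j$ satisfy
\begin{equation}\label{eq:mix}
\E[F(w)H(w')]\le\E[F]\,\E[H]+\sqrt{\E[F^2]\,\E[H^2]/J}.
\end{equation}
This is because $\E[F(w)\mid w']$ is an average of $J$ independent variables, one for each block, each of variance at most $\E[F^2]$. The Cauchy--Schwarz inequality then bounds its covariance with $H(w')$.

Let $a(w)=\sum_\ell\varphi(w,\ell)$ and $a'(w')=\sum_{\ell'}\psi(w',\ell')$, and let $C$ be a large constant. The expression inside the expectation in (iv) is at most $\min\{a(w),a'(w')\}\le\sqrt{a(w)a'(w')}$. Apply~\eqref{eq:mix} to $F=\sqrt a\cdot\mathbf{1}[a>C]$ and $H=\sqrt{a'}$. Since $\E[F]\le M/\sqrt C$ and $\E[H]\le\sqrt M$, the links with $a(w)>C$ contribute at most $M^{3/2}/\sqrt C+M/\sqrt J$. The same bound holds for the links with $a'(w')>C$.

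To bound the remaining links, label the variables independently at random. A variable $w$ with $a(w)\le C$ receives each label $\ell$ with probability at least $\varphi(w,\ell)/C$, and similarly for $w'$ and $\psi$. For each remaining link, the expression in (iv) is at most $C^2$ times the probability that the link is satisfied. By the first observation, these links contribute at most $C^2\delta$. The total is at most
\[
2M^{3/2}/\sqrt C+2M/\sqrt J+C^2\delta,
\]
which is at most $\tau$ if we first choose $C$ and $J$ large and then $\delta$ small.
\end{proof}

\subsection{Triggering models}
We prove part (a). Choose a rational $\eta\in(\theta,1)$ close to $\theta$, large integers $L$ and $D$, and then a small $\tau>0$. Apply Lemma~\ref{lem:chain} with $M=DL/\eta^{L-1}$ and $R=\lceil D/\tau\rceil$.

The network has $D$ disjoint \emph{branches}. Branch $d$ has a \emph{relay} node $(d,w,\ell)$ for every layer $j\in[L]$, variable $w\in W_j$ and label $\ell\in\Sigma_j$. In addition, every $w\in W_0$ is a \emph{target} node. The budget is $B=D\sum_{j\ge1}|W_j|$. The nodes choose their triggering sets independently, as follows.
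\begin{itemize}\itemsep0em
\item A relay in layer $L$ has an empty triggering set.
\item A relay $(d,w,\ell)$ in layer $j<L$ chooses a uniform link $(w',w,\pi)\in E_{j+1}$ among those that end at $w$. Its triggering set is $\{(d,w',\ell'):\pi(\ell')=\ell\}$.
\item A target $w$ independently chooses, for each $d\in[D]$, a uniform link $(w_d,w,\pi_d)\in E_1$ among those that end at $w$. It also chooses a uniformly random map $\nu:\Sigma_0\to[D]$. Its triggering set is $\{(d,w_d,\ell'):\nu(\pi_d(\ell'))=d\}$.
\end{itemize}
Seeds and live edges are determined as in the statement, so the seeding ratio is at least $q/(1-\theta)$. In the language of~\cite{ABGO15}, a member $u$ of the triggering set of $v$ has $t_u^v=0$ with probability $\theta$ and $t_u^v=1$ otherwise, and a nonmember has $t_u^v=B+1$.

The network has constant depth, and each node has polynomially many choices, each giving a triggering set of constant size. Hence $f$ can be evaluated in polynomial time by enumeration.

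\begin{lemma}\label{lem:yes}
For a yes-instance, $\opt\ge\big(1-(1-q)^L\big)|W_0|$.
\end{lemma}

\begin{proof}
Pay the $B$ relays $(d,w,\ell^*(w))$. Every paid relay outside layer $L$ has a paid relay in its triggering set. So does every target $w$, in branch $\nu(\ell^*(w))$. Thus every target is the end of a live path through $L$ paid relays, each of which is independently a seed with probability $q$.
\end{proof}

\begin{lemma}\label{lem:no}
For a no-instance,
\[
\opt\le\Big(1-(1-1/D)^{D\left(q/(1-\eta)+L\tau\right)}+(D^2+2)\tau\Big)|W_0| .
\]
\end{lemma}

\begin{proof}
Fix a feasible allocation. We may assume that every relay tosses a sending coin, with success probability $1$ or $\theta$, on each of its outgoing edges, whether or not the edge is selected by a triggering set.

Let $\psi_d(w,\ell)$ be the probability that relay $(d,w,\ell)$ is influenced, multiplied by $\theta$ if it is unpaid. Let $\gamma_d(w,\ell)$ be the probability that it has a live edge from an influenced node. For a target $w$, let $\Lambda_d(w)$ be the set of labels $\pi_d(\ell')$ such that $(d,w_d,\ell')$ is influenced and its sending coin toward $w$ succeeds, and put $\gamma_d(w,\ell)=\Pr[\ell\in\Lambda_d(w)]$. The link chosen by a node is independent of the layers above it. For relays outside layer $L$ and for targets, the union bound therefore gives
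\begin{equation}\label{eq:gamma}
\gamma_d(w,\ell)\le\E\Big[\min\Big\{1,\sum_{\ell'\in\pi^{-1}(\ell)}\psi_d(w',\ell')\Big\}\Big],
\end{equation}
where the expectation is over a uniform link $(w',w,\pi)$ ending at $w$. In layer $L$, we have $\gamma_d=0$.

\smallskip\noindent\emph{Payments rarely reinforce each other.}
Let $m_{d,j}$ be the mass of $\psi_d$ in layer $j$, with $m_{d,L+1}=0$. Let $\mu_{d,j}$ be the number of paid relays in layer $j$ of branch $d$, divided by $|W_j|$. By~\eqref{eq:gamma} and (ii), the mass of $\gamma_d$ in layer $j\ge0$ is at most $m_{d,j+1}$. An unpaid relay has $\psi_d=\theta\gamma_d$, and a paid relay has $\psi_d\le q+\gamma_d$. It follows that $m_{d,j}\le\mu_{d,j}+m_{d,j+1}$, so all of these masses are at most $\sum_j\mu_{d,j}\le B/|W_L|\le M$.

We may thus apply (iv) to the indicator of the paid relays in layer $j$ and to $\psi_d$ in layer $j+1$. Together with~\eqref{eq:gamma}, it shows that the restriction of $\gamma_d$ to the paid relays of layer $j$ has mass at most $\tau$. Consequently,
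\[
m_{d,j}\le q\mu_{d,j}+\theta m_{d,j+1}+\tau .
\]
We unroll this recurrence and use $\theta^{j-1}/|W_j|\le1/|W_1|$ to obtain
\begin{equation}\label{eq:mass}
\sum_{d}m_{d,1}\le\frac{qB}{|W_1|}+DL\tau\le D\Big(\frac q{1-\eta}+L\tau\Big).
\end{equation}

\smallskip\noindent\emph{Branches rarely agree.}
For a fixed target $w$, the sets $\Lambda_1(w),\dots,\Lambda_D(w)$ and the map $\nu$ are independent. For $d\ne d'$, the probability that $\Lambda_d(w)$ meets $\Lambda_{d'}(w)$ is therefore at most $\sum_\ell\gamma_d(w,\ell)\gamma_{d'}(w,\ell)$. By~\eqref{eq:gamma} and (iv), applied to $\gamma_d$ and $\psi_{d'}$, the average of this sum over targets is at most $\tau$. For a uniform target, the $D$ sets are thus pairwise disjoint except with probability at most $D^2\tau$.

An unpaid target is influenced exactly when $\nu(\ell)=d$ for some $d$ and some $\ell\in\Lambda_d(w)$. Given pairwise disjoint sets, this has probability $1-(1-1/D)^{\sum_d|\Lambda_d(w)|}$. This expression is increasing and concave in the exponent, whose expectation for a uniform target is at most $\sum_dm_{d,1}$. By Jensen's inequality and~\eqref{eq:mass}, the expected number of influenced unpaid targets is at most
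\[
\Big(1-(1-1/D)^{D\left(q/(1-\eta)+L\tau\right)}+D^2\tau\Big)|W_0| .
\]
Finally, by (i), there are at most $\tau|W_0|$ relays and at most $B\le\tau|W_0|$ paid targets.
\end{proof}

With the parameters chosen in the stated order, the ratio between the bounds of Lemmas~\ref{lem:no} and~\ref{lem:yes} can be made arbitrarily close to $1-e^{-q/(1-\theta)}$. This proves part (a).

\subsection{Independent Cascades}
For part (b), we take $\theta=0$ and $L=2$, and remove the random triggering sets. Choose a large integer $\kappa$ before choosing $\tau$, and require also that $R\ge\kappa$. The relays and the budget are as before. An edge leaving a relay is live exactly when the relay is paid. All other nodes have adoption probability $0$ at both levels. We make two changes.

First, for every branch $d$, link $e=(w',w,\pi)\in E_2$ and label $\ell\in\Sigma_1$, we create a \emph{gate} $(d,e,\ell)$. It has an edge from every relay $(d,w',\ell')$ with $\pi(\ell')=\ell$, and one edge to $(d,w,\ell)$. The last edge is live with probability $\kappa/N$ regardless of payments, where $N\ge R$ is the number of links ending at $w$. The gates replace the direct edges between the two layers.

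Second, we replace every target by one copy for each outcome of its random choices, with edges from the corresponding triggering set. The outcomes are equally likely, and their number is the same for all targets. We then duplicate all targets equally often, until the number of other nodes is at most a $\tau$ fraction of their number.

The result is an Independent Cascade. Payments do not boost gates or targets, so its seeding ratio is at least $q$. Its influence function can again be evaluated in polynomial time. Indeed, a target depends on constantly many relays in layer $1$. The subsets of these relays that are reached from different pairs $(d,w')$, with $w'\in W_2$, are independent, and the law of each subset is computed by enumerating the seeds among constantly many relays.

\smallskip\noindent\emph{Yes-instances.}
Pay the same relays as in Lemma~\ref{lem:yes}, and consider a paid relay $(d,w,\ell^*(w))$ in layer $1$. Let $P(w')$ be the fraction of the links ending at $w$ that start at $w'$. By (ii), $\kappa P(w')\le1$. The paid relay of $w'$ in branch $d$ is a seed and reaches our relay with probability at least $q(1-e^{-\kappa P(w')})\ge q\kappa P(w')/2$. These events are independent over $w'$, so our relay is influenced with probability at least $1-e^{-q\kappa/2}$. Every target has a live edge from such a relay, and is influenced with at least the same probability.

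\smallskip\noindent\emph{No-instances.}
For relays in layer $1$, a union bound over gates gives~\eqref{eq:gamma} with an extra factor $\kappa$ on the right. Unpaid relays have $\psi_d=0$, so $m_{d,j}\le\mu_{d,j}\le M$, and (iv) yields $m_{d,1}\le q\mu_{d,1}+\kappa\tau$. Averaging over the copies of a target is the same as averaging over its former random choices. The rest of the proof of Lemma~\ref{lem:no} is therefore unchanged. Its bound holds with $\kappa\tau$ in place of $L\tau$, and with the new number of targets in place of $|W_0|$.

\smallskip
Taking $\eta$ small, $\kappa$ and $D$ large, and then $\tau$ small gives a ratio arbitrarily close to $1-e^{-q}$. This proves the claim for boosts on outgoing edges.

For boosts on incoming edges, let the edges leaving relays always be live, and give each edge entering a relay the susceptibility curve $s(0)=0$, $s(1)=1$. An unpaid relay is then never influenced, whereas previously it could be influenced but could not transmit. The probabilities that the targets are influenced do not change, so the same bounds hold. This completes the proof of Theorem~\ref{th:hard}.

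\end{document}
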